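# Topologically pinned tails of information flow in linear diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated information flow $I$ of an autonomous Maxwell's demon obeys a fluctuation theorem, which suggests that its tails decay at least as fast as $e^{-|I|}$. We ask when they decay no faster. For stationary linear bipartite diffusions of any dimension, we show that the tail exponent is at least one, and we give a necessary and sufficient condition for it to tend to one at long times. This happens whenever a certain winding number is nonzero. The large deviation function then has exactly linear branches of slopes $\pm1$. For nondegenerate noise, saturation requires an entropy production rate (with all variables even under time reversal) of at least twice the slowest reversible relaxation rate, and the factor two is optimal. For two variables with nondegenerate noise we find the exact threshold. In feedback cooling it is reached at an explicit gain.

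## I. Introduction

Information flow measures how the motion of one part of a bipartite system changes its correlations with the other part [1,2]. Rosinberg and Horowitz [3] defined its integral $I_t$ along diffusive trajectories, proved a fluctuation theorem for it, and computed its scaled cumulant generating function (SCGF) in a model of feedback cooling. At their working point, they report that the SCGF is defined for $|\lambda|<1.004$. This is very close to $\lambda=1$, the value singled out by the fluctuation theorem. Can the value $1$ be reached, and what must a demon do to reach it?

In this Letter we answer the question for stationary linear systems. The tail exponent tends to exactly $1$ throughout open regions of parameter space, which are labelled by a winding number. With nondegenerate noise, entering these regions requires a minimal amount of dissipation. The working point of Ref. [3] lies about ten percent in gain below such a transition.

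Linear branches caused by temporal boundaries are familiar for work and heat [4]. Large deviation principles that include them are known for Gaussian quadratic forms [5] and for entropic functionals of harmonic networks [6], and our Theorem 1 adapts that theory to $I_t$. The closest physical precedent is the work of Rosinberg, Tarjus and Munakata [7], who related the behavior of heat, work and entropy SCGFs at $\lambda=1$ to the stability of conjugate dynamics. Winding numbers have also been used to count modes at *spatial* interfaces of Markov networks [8]. Recent work on stochastic information flow concentrates on the mean and variance of its current-like part [9]. The new results here are the saturation criterion and its topological form (Theorem 2), and the dissipation thresholds (Theorems 3 and 4). The theorems are proved in the Supplemental Material (SM).

## II. Setup

A system $x\in\mathbb R^{n_x}$ and a demon $y\in\mathbb R^{n_y}$, with $n=n_x+n_y$, evolve according to

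$$
d\mathbf r=-A\mathbf r\,dt+\sqrt{2D}\,dW,\qquad \mathbf r=(x,y).\tag{1}
$$

Their noises are independent: $D=D_x+D_y$, with $D_x=\mathrm{diag}(D_{xx},0)$ and $D_y=\mathrm{diag}(0,D_{yy})$. Throughout, we assume that $-A$ is stable and that the process is stationary with an invertible covariance $C$. Thus $AC+CA^\top=2D$. The matrix $D$ may be singular unless we write $D>0$.

Let $p$ be the stationary density and $J=(J^x,J^y)$ the probability current. The integrated information flow of Ref. [3] is

$$
I_t=\int_0^t\Big[\frac{\nabla_x\cdot J^x}{p}\,ds-\nabla_x\ln p(x,y)\circ dx\Big]+\ln\frac{p(x_t)}{p(x_0)} .\tag{2}
$$

Put $d_x=\operatorname{tr}(D_xC^{-1})$ and $d_y=\operatorname{tr}(D_yC^{-1})$, so that $d_x+d_y=\operatorname{tr}A$. The mean of $I_t$ is $\ell t$, with $\ell=d_x-\operatorname{tr}A_{xx}$. We study the **tail exponent**

$$
\lambda_t=\sup\{\lambda\ge0:\ \langle e^{\lambda|I_t|}\rangle<\infty\}.
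$$

In the variables $z=C^{-1/2}\mathbf r$, the dynamics becomes

$$
dz=-Kz\,dt+B\,dW,\qquad K+K^\top=BB^\top,\tag{3}
$$

where $K=C^{-1/2}AC^{1/2}$ and $B=(B_x,B_y)=C^{-1/2}\sqrt{2D}$. Let $\Pi$ be the orthogonal projection onto $\mathcal X=C^{1/2}(\mathbb R^{n_x}\times\{0\})$. Then $\ln p(x)=-|\Pi z|^2/2+\text{const}$, and $B_y^\top$ vanishes on $\mathcal X$.

## III. Information flow as transmitted noise

To an initial state and a noise history, $f=(\zeta_0,h)\in\mathbb R^n\oplus L^2([0,t],\mathbb R^n)$, we associate a path $\zeta$ and a backward noise $\bar h$:

$$
\dot\zeta=-K\zeta+Bh,\qquad \bar h=h-B^\top\zeta .\tag{4}
$$

Equation (3) gives the conservation law

$$
\frac{d}{ds}|\zeta|^2=|h|^2-|\bar h|^2 .\tag{5}
$$

Hence $Uf=(\zeta_t,\bar h)$ is an isometry. It is onto, because $\dot\zeta=K^\top\zeta+B\bar h$ can be solved backward. In frequency space it corresponds to the unitary scattering matrix

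$$
S(\omega)=1-B^\top(i\omega+K)^{-1}B,
$$

the all-pass function of stochastic realization theory [10]. We write $\mathcal T=S_{yx}^\dagger S_{yx}=1-S_{xx}^\dagger S_{xx}$ for the transmission between the two noise channels.

Let $P(\zeta_0,h^x,h^y)=(\Pi\zeta_0,h^x,0)$, and let $1\ge\rho_1(t)\ge\rho_2(t)\ge\dots$ be the singular values of $\mathsf T_t=(1-P)UP$. Our basic tool is the equality in law (SM, Sec. A)

$$
I_t-\ell t\ \overset{d}{=}\ \sum_k\rho_k(t)\,\alpha_k\alpha_k',\tag{6}
$$

where the $\alpha_k,\alpha_k'$ are independent standard normal variables. It gives

$$
\langle e^{\lambda(I_t-\ell t)}\rangle=\prod_k(1-\lambda^2\rho_k^2)^{-1/2}\tag{7}
$$

for $|\lambda|\rho_1<1$, and the average is infinite otherwise. The symmetry about the mean anticipated in Ref. [3] is visible in (6), so we need not distinguish the two tails. Moreover,

$$
\lambda_t=1/\rho_1(t)\ \ge\ 1 .
$$

The question is therefore whether some input is transmitted perfectly as $t\to\infty$.

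## IV. Tails in the long-time limit

### A. Large deviation function

Define $\lambda_b=(\sup_\omega\|\mathcal T(\omega)\|)^{-1/2}$ and, for $|\lambda|<\lambda_b$,

$$
\Lambda(\lambda)=-\frac12\int_{-\infty}^\infty\frac{d\omega}{2\pi}\,\ln\det[1-\lambda^2\mathcal T(\omega)] .\tag{8}
$$

**Theorem 1.** *The limit $\lambda_*=\lim_{t\to\infty}\lambda_t$ exists, and $1\le\lambda_*\le\lambda_b\le\infty$. The variable $I_t/t$ satisfies a large deviation principle on $\mathbb R$, with speed $t$ and rate function*

$$
E(\imath)=\sup_{|\lambda|<\lambda_*}\,[\lambda(\imath-\ell)-\Lambda(\lambda)] .\tag{9}
$$

A calculation with periodic trajectories sees only $\lambda_b$. The ends of the time interval can make $\lambda_*$ smaller.

### B. Winding number

Consider the modified dynamics with drift matrix

$$
N=A-2D_yC^{-1}.\tag{10}
$$

It reverses all forces and adds $2D_{yy}\nabla_y\ln p$ to the drift of the demon. For the cooling model this is, up to $v\to-v$, the "hat-star" dynamics used in Ref. [3] to prove the fluctuation theorem for $I_t$. In the variables $z$, the matrix $N$ becomes $M^\top$, where

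$$
M=B_xB_x^\top-K .
$$

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M$. We call $M$ *hyperbolic* if none of them lies on the imaginary axis. In that case let $V_-$ and $V_+$ be its stable and unstable subspaces, and define the index

$$
w=n_x-\dim V_+ .
$$

Since

$$
\det S_{xx}(\omega)=\frac{\det(i\omega-M)}{\det(i\omega+K)},\tag{11}
$$

the index equals $n_x$ plus the winding number of $\det S_{xx}$ around the origin.

**Theorem 2.**

*(a) One has $\lambda_*>1$ if and only if $M$ is hyperbolic and*

$$
\mathcal X\cap V_-=\mathcal X^\perp\cap V_+=\{0\}.\tag{12}
$$

*(b) If $M$ is hyperbolic and $w\ne0$, then $\lambda_*=1$. More precisely, $1-\rho_k(t)=O(e^{-2ct})$ for $k\le|w|$ and every $c<\min_j|\operatorname{Re}\mu_j|$. Furthermore, $\Lambda'(1)$ is finite and*

$$
E(\imath)=|\imath-\ell|-\frac12\Big(\operatorname{tr}A-\sum_j|\operatorname{Re}\mu_j|\Big)\qquad\text{for }|\imath-\ell|\ge\Lambda'(1).\tag{13}
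$$

*(c) Suppose that $M$ is hyperbolic and $D>0$. Then $\lambda_*=1$ for all bipartite systems in some neighborhood of $(A,D)$ if and only if $w\neq0$.*

The modes counted by $w$ are solutions of $\dot\zeta=M\zeta$, localized at the start of the observation window if $w>0$ and at its end if $w<0$. Exciting one of them changes $I_t$ by one nat for each nat of improbability, up to an exponentially small correction. The mechanism parallels the splitting of singular values of Toeplitz matrices whose symbol winds [11].

These modes also make the SCGF jump at $\lambda=\pm1$. When $w\ne0$,

$$
\liminf_{t\to\infty}\frac1t\ln\langle e^{\pm(I_t-\ell t)}\rangle\ \ge\ \Lambda(1)+|w|\min_j|\operatorname{Re}\mu_j| .\tag{14}
$$

The index has a direct meaning when the demon stores all the relevant information about its own past, as a Kalman–Bucy filter does.

**Corollary.** *Suppose that $\mathbb E[x_t\mid y_s,\,s\le t]=\mathbb E[x_t\mid y_t]$, and that $A_{xx}$ has no eigenvalue on the imaginary axis. Then $M$ is hyperbolic, and $w$ is the number of unstable modes of the uncontrolled system $\dot x=-A_{xx}x$. In particular, if such a demon stabilizes an unstable system, then $\lambda_*=1$.*

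*Proof.* The residual $x-\mathbb E[x|y]$ is an invertible linear function of $(C^{-1}\mathbf r)_x$. It is uncorrelated with the past of $y$, so $(C^{-1}e^{-As}C)_{xy}=0$ for $s\ge0$. Differentiating and transposing shows that the stable matrix $-CA^\top C^{-1}=A-2DC^{-1}$ has a vanishing $yx$ block. Its $y$ rows coincide with those of $N$. Hence $N$ is block triangular, $N_{yy}$ is stable, and $N_{xx}=A_{xx}$. Counting eigenvalues gives the claim. ∎

### C. Dissipation threshold

For $D>0$, let

$$
\sigma=\int d\mathbf r\,\frac{J^\top D^{-1}J}{p}.
$$

This is the total entropy production rate when all variables are even under time reversal. If some variables are velocities, it is a measure of irreversibility that differs from the thermodynamic entropy production.

Let $\delta$ be the smallest eigenvalue of $DC^{-1}$. It is the slowest relaxation rate of the reversible diffusion with the same noise and the same stationary density.

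**Theorem 3.** *If $D>0$ and $\lambda_*=1$, then $\sigma\ge2\delta$. The constant $2$ is optimal for all $n_x,n_y\ge1$.*

For two variables the threshold can be found exactly. Define

$$
q=\frac{|A_{xy}D_{yy}-A_{yx}D_{xx}|}{\operatorname{tr}A\,\sqrt{D_{xx}D_{yy}}}.\tag{15}
$$

**Theorem 4.** *Let $n_x=n_y=1$ and $D>0$. Then $\sigma=q^2\operatorname{tr}A$, and*

$$
\lambda_*=1\iff\sigma\ge\operatorname{tr}A .\tag{16}
$$

*If $q>1$ and $d_x\neq d_y$, then $w=\operatorname{sgn}(d_y-d_x)$ and the linear branches are $E(\imath)=|\imath-\ell|-\min(d_x,d_y)$. If $q<1$, then*

$$
\lambda_*=\sup\{0\le\lambda<\lambda_b:\ \Lambda(\lambda)<d_y\},\tag{17}
$$

*which equals $\lambda_b$ when $d_x\le d_y$. In all cases $\mathcal T(0)=4q^2/(1+q^2)^2$ and, for $|\lambda|<\lambda_b$,*

$$
2\Lambda(\lambda)=\operatorname{tr}A-\Big[(1-\lambda^2)\operatorname{tr}(A^2)+\lambda^2\operatorname{tr}(M^2)+2\det A\,\sqrt{1-\lambda^2\mathcal T(0)}\Big]^{1/2}.\tag{18}
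$$

Together with (9), this determines the whole rate function for two variables.

### D. Feedback cooling

The model of Refs. [2,3] is

$$
m\dot v=-\gamma v-\kappa y+\xi,\qquad \tau\dot y=v-y+\eta,
$$

where the white noises $\xi$ and $\eta$ have intensities $2\gamma T$ and $\Delta$. Its dimensionless parameters are $g=\kappa/\gamma\ge0$, $\mathrm{SNR}=2T/(\gamma\Delta)$ and $\epsilon=\gamma\tau/m$. Equation (15) gives

$$
q=\frac{g+\epsilon\,\mathrm{SNR}}{(1+\epsilon)\sqrt{\mathrm{SNR}}}.
$$

Thus $\lambda_*=1$ exactly when

$$
g\ \ge\ g_c=(1+\epsilon)\sqrt{\mathrm{SNR}}-\epsilon\,\mathrm{SNR}.\tag{19}
$$

In units of $\gamma/m$, one has $\operatorname{tr}A=1+1/\epsilon$ and $d_x=(1+q\sqrt{\mathrm{SNR}})/(1+q^2)$. If $g>g_c$ and $\epsilon\sqrt{\mathrm{SNR}}\le1$, then $d_x<d_y$ and $w=1$. In the original units, the left branch is then

$$
E(\imath)=-\imath-\gamma/m .\tag{20}
$$

The parameters of the controller determine where this branch begins, but they do not affect its slope or its intercept.

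Reference [3] takes $\mathrm{SNR}=40$, $\epsilon=0.01$ and $g=\sqrt{41}-1\simeq5.403$, whereas $g_c\simeq5.988$. At that point $q\simeq0.9085$, $\ell\simeq2.70$ and $d_x<d_y$, and (11) shows that $\mathcal T$ is largest at $\omega=0$. Hence

$$
\lambda_*=\frac{1+q^2}{2q}\simeq1.0046,
$$

which accounts for the reported value. Raising the gain to $g=10$, still within the cooling regime, produces the branch (20) for $\imath\lesssim-8.15\,\gamma/m$.

The proximity to the transition has a simple origin. The working point is near the Kalman–Bucy gain $g_{\rm KB}=(k-1)(1-\epsilon k)$, where $k=\sqrt{1+\mathrm{SNR}}$ [3]. At that gain $q^2=(k-1)/(k+1)$, so

$$
1<\lambda_*\le\sqrt{1+1/\mathrm{SNR}} .
$$

The optimal filter stays below the transition and approaches it as the measurement improves.

## V. Conclusion

In stationary linear diffusions, the tail exponent of the information flow is pinned to one at long times whenever the index $w$ is nonzero. With nondegenerate noise, and away from the phase boundaries, this is the only robust way to saturate the bound. Saturation then requires $\sigma\ge2\delta$, and for two variables it is equivalent to $\sigma\ge\operatorname{tr}A$. We have not treated nonlinear forces. The modified dynamics still makes sense for them, and it would be interesting to know whether an index survives.

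---

# Supplemental Material

## A. Proof of Eq. (6)

Write $J^x/p=F_x-D_{xx}\nabla_x\ln p$, where $F_x$ is the drift of $x$. Its $x$-divergence is the constant $\ell$. When (2) is converted to Itô form, the terms $F_x\cdot\nabla_x\ln p$ cancel and the Stratonovich correction contributes $d_x$. Therefore

$$
I_t-\ell t=\int_0^tB_x^\top z\cdot dW^x-\frac12\int_0^t\big(|B_x^\top z|^2-2d_x\big)ds-\frac12\big(|\Pi z_t|^2-|\Pi z_0|^2\big).\tag{S1}
$$

This variable belongs to the second Wiener chaos of $(z_0,W)$. It therefore has the law of $\frac12\sum_j\theta_j(\beta_j^2-1)$, where the $\beta_j$ are independent standard normal variables and the $\theta_j$ are the eigenvalues of a symmetric Hilbert–Schmidt operator $G$ [12].

The form $\frac12(f,Gf)$ is the mean of (S1) after shifting $(z_0,\dot W)$ by $f$. This gives

$$
\begin{aligned}
(f,Gf)&=\int_0^t\big(2B_x^\top\zeta\cdot h^x-|B_x^\top\zeta|^2\big)ds+|\Pi\zeta_0|^2-|\Pi\zeta_t|^2\\
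&=\|Pf\|^2-\|PUf\|^2 .
\end{aligned}\tag{S2}
$$

Thus $G=P-\bar P$, where $\bar P=U^\top PU$ is also an orthogonal projection.

We now use the algebra of two projections, as in Ref. [13]. With $G'=1-P-\bar P$,

$$
GG'=-G'G,\qquad G^2+G'^2=1,\qquad 2P-1=G-G'.
$$

Moreover, $G^2$ commutes with $P$ and $\bar P$, and $PG^2P=\mathsf T_t^\top\mathsf T_t$.

On an eigenspace $G^2=\rho^2$ with $0<\rho<1$, the operators $G$ and $G'$ are invertible and anticommute. Both are therefore traceless there, and so is $2P-1$. Each of the eigenvalues $\pm\rho$ of $G$ thus has the multiplicity of $\rho$ as a singular value of $\mathsf T_t$.

For $\rho=1$ we count directly.

- The equation $Gf=f$ means $Pf=f$ and $PUf=0$. Its solutions are the singular vectors of $\mathsf T_t$ with singular value one. They satisfy $h^y=\bar h^x=0$, so $\dot\zeta=M\zeta$ with $\zeta_0\in\mathcal X$ and $\Pi\zeta_t=0$. They correspond to the kernel of $\Pi e^{tM}|_{\mathcal X}$.
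- The equation $Gf=-f$ means $h^x=\bar h^y=0$, so $\dot\zeta=-M^\top\zeta$, with $\zeta_t\in\mathcal X$ and $\Pi\zeta_0=0$. Its solutions correspond to the kernel of $\Pi e^{tM^\top}|_{\mathcal X}$.

These two maps on $\mathcal X$ are transposes of each other, so their kernels have equal dimensions. The nonzero spectrum of $G$ therefore consists of the pairs $\pm\rho_k$. Since $(\beta^2-\beta'^2)/2$ has the law of $\alpha\alpha'$, Eq. (6) follows. ∎

## B. Proof of Theorem 1

### 1. The largest singular value

Set $h^y=0$ in (4) and define two half-line operators:

$$
\begin{aligned}
\mathsf L&:\ (\zeta_0,h^x)\in\mathcal X\oplus L^2(0,\infty)\ \mapsto\ B_y^\top\zeta,\\
\mathsf R&:\ h^x\in L^2(-\infty,0)\ \mapsto\ \big((1-\Pi)\zeta_0,\ B_y^\top\zeta\big).
\end{aligned}
$$

In each case $\zeta$ is the square-integrable solution. Both operators are contractions by (5). Translating inputs far from the endpoint shows that both norms are at least $1/\lambda_b$. We claim that

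$$
\lim_{t\to\infty}\rho_1(t)=\max(\|\mathsf L\|,\|\mathsf R\|).\tag{S3}
$$

For the lower bound, place a compactly supported input at either end of $[0,t]$ and let $t\to\infty$.

For the upper bound, take a unit vector $f=Pf$. Stability gives $\int_0^t|\zeta|^2ds\le c_0$, uniformly in $t$ and $f$. Hence $|\zeta_s|^2\le c_0/t$ for some $s$. Let $a$ be the norm of the input up to time $s$, including $\zeta_0$, and let $b$ be the norm of the rest. Then $a^2+b^2=1$.

By causality, the output before $s$ has norm at most $a\|\mathsf L\|$. The remaining output is the sum of the response to the later input and the free response from $\zeta_s$. By (5), its norm is at most $b\|\mathsf R\|+|\zeta_s|$. This proves (S3), and with it the existence and bounds of $\lambda_*$.

### 2. The generating function

Up to an operator of rank at most $n$ and bounded norm, $\mathsf T_t$ is convolution on $[0,t]$ with the kernel $-B_y^\top e^{-Ks}B_x\mathbf 1_{s>0}$. This kernel is bounded and integrable, and its Fourier transform is $S_{yx}$. Writing traces as cyclic integrals, dominated convergence and Plancherel's theorem give

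$$
\frac1t\sum_k\rho_k^{2j}\ \longrightarrow\ \int\frac{d\omega}{2\pi}\operatorname{tr}\mathcal T(\omega)^j,\qquad j\ge1 .
$$

Expand the logarithm of (7) and use $\sum_k\rho_k^{2j}\le\rho_1^{2j-2}\sum_k\rho_k^2$ to dominate the series. We obtain

$$
\frac1t\ln\langle e^{\lambda(I_t-\ell t)}\rangle\ \longrightarrow\ \Lambda(\lambda),\qquad|\lambda|<\lambda_* .\tag{S4}
$$

### 3. The rate function

Chernoff's inequality and (S4) give the large deviation upper bound with rate (9). Exponential tilting gives the lower bound at every deviation $a=\imath-\ell$ of the form $\Lambda'(\lambda)$ with $|\lambda|<\lambda_*$. If $\lambda_*=\infty$, then $\Lambda=0$ and nothing more is needed. Otherwise, by symmetry, it remains to treat $a\ge\Lambda'(\lambda_*^-)$.

Following Ref. [5], we separate the leading term of (6). The remainder is independent of it and still obeys (S4). For $0\le\lambda<\lambda_*$, the remainder thus realizes $a'=\Lambda'(\lambda)$ at rate $\lambda a'-\Lambda(\lambda)$.

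The density of $\alpha_1\alpha_1'$ is $K_0(|u|)/\pi=e^{-|u|+o(|u|)}$, where $K_0$ is the modified Bessel function. The leading term therefore realizes $a-a'$ at rate $\lambda_*(a-a')$. Adding the two rates and letting $\lambda\uparrow\lambda_*$ gives $\lambda_*a-\Lambda(\lambda_*^-)$, which is (9). ∎

## C. Proof of Theorem 2

### 1. The criterion

If $M$ is not hyperbolic, (11) gives $\lambda_b=1$, and hence $\lambda_*=1$. Assume from now on that $M$ is hyperbolic.

When $h^y=0$, Eq. (4) is equivalent to

$$
\dot\zeta=M\zeta+B_x\bar h^x,\qquad h^x=\bar h^x+B_x^\top\zeta .\tag{S5}
$$

For an input $f$ of $\mathsf L$ or of $\mathsf R$, respectively, Eq. (5) gives

$$
\|f\|^2-\|\mathsf Lf\|^2=\|\bar h^x\|^2,\qquad
\|f\|^2-\|\mathsf Rf\|^2=\|\bar h^x\|^2+|\Pi\zeta_0|^2 .\tag{S6}
$$

The operator $d/ds-M$ has an exponentially decaying Green's function on $\mathbb R$. Let $\varphi$ be its convolution with $B_x\bar h^x$, extended by zero. Then $\|\varphi\|+|\varphi_0|\le c_1\|\bar h^x\|$. Every square-integrable solution of (S5) has the form

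$$
\zeta_s=\varphi_s+e^{sM}v,
$$

with $v\in V_-$ for $\mathsf L$ and $v\in V_+$ for $\mathsf R$.

Suppose that (12) holds. For $\mathsf L$, we have $(1-\Pi)v=-(1-\Pi)\varphi_0$, and $1-\Pi$ is injective on $V_-$. For $\mathsf R$, we have $\Pi v=\Pi\zeta_0-\Pi\varphi_0$, and $\Pi$ is injective on $V_+$. In each case the right side of (S6) controls $|v|^2$, hence $\|\zeta\|^2+|\zeta_0|^2$, and hence $\|f\|^2$ by (S5). Both norms are then smaller than one, and $\lambda_*>1$ by (S3).

Conversely, take $v\neq0$ in either intersection in (12). The path $\zeta_s=e^{sM}v$, with $\bar h^x=0$, gives a nonzero input for which the corresponding right side of (S6) vanishes. Thus $\lambda_*=1$. This proves (a).

### 2. Edge modes

A dimension count gives $\dim(\mathcal X\cap V_-)\ge w$ and $\dim(\mathcal X^\perp\cap V_+)\ge-w$.

If $w>0$, take $\zeta_s=e^{sM}v$ with $v$ in the first space. If $w<0$, take $\zeta_s=e^{(s-t)M}v$ with $v$ in the second. The input $f=(\zeta_0,B_x^\top\zeta,0)$ satisfies $\|f\|=\|Uf\|\ge|v|$. By (S2),

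$$
\|f\|^2-(f,Gf)=|(1-\Pi)\zeta_0|^2+|\Pi\zeta_t|^2=O(e^{-2ct})\,\|f\|^2 .
$$

These inputs form a space of dimension at least $|w|$. The min–max principle gives $1-\rho_{|w|}=O(e^{-2ct})$.

By (11), $S_{xx}$ is invertible at every frequency. Since $\mathcal T\to0$ at infinity, we have $\lambda_b>1$, and $\Lambda$ is analytic at $1$. For any real $n\times n$ matrix $M'$ with eigenvalues $\mu_j'$,

$$
\int\frac{d\omega}{2\pi}\ln\left|\frac{\det(i\omega-M')}{\det(i\omega+K)}\right|^2=\sum_j|\operatorname{Re}\mu'_j|-\operatorname{tr}A .\tag{S7}
$$

This follows by factoring the determinants and using $\int\ln\frac{\omega^2+a^2}{\omega^2+b^2}\,d\omega=2\pi(|a|-|b|)$. Hence $2\Lambda(1)=\operatorname{tr}A-\sum_j|\operatorname{Re}\mu_j|$, and (13) follows from (9). This proves (b).

To obtain (14), apply the estimate on $\rho_{|w|}$ to the first $|w|$ factors of (7). Bound the other factors from below by their values at some $\lambda<1$, and let $\lambda\uparrow1$ after $t\to\infty$.

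### 3. Robustness

Hyperbolicity and the value of $w$ persist under small perturbations. This proves one direction of (c).

For the other, suppose that $w=0$ and $D>0$. The symmetric part of $M$ is

$$
H=\tfrac12(B_xB_x^\top-B_yB_y^\top).
$$

Since $B$ is invertible, $H$ has $n_x$ positive and $n_y$ negative eigenvalues, and it is positive definite on $\mathcal X$.

We keep $M$ fixed and move $\mathcal X$. Because $w=0$, there are subspaces $\mathcal X'$ arbitrarily close to $\mathcal X$ that satisfy (12). Let the columns of $\Phi$ be a basis of $\mathcal X'$, and put

$$
\Gamma_x=2H\Phi(\Phi^\top H\Phi)^{-1}\Phi^\top H,\qquad\Gamma_y=\Gamma_x-2H,\qquad K'=\Gamma_x-M .
$$

Then $\Gamma_x\ge0$ has rank $n_x$. Since $H$ is negative definite on the $H$-orthogonal complement of $\mathcal X'$, we also have $\Gamma_y\ge0$, with kernel $\mathcal X'$. Finally, $K'+K'^\top=\Gamma_x+\Gamma_y$.

At $\mathcal X'=\mathcal X$ these three matrices reduce to $B_xB_x^\top$, $B_yB_y^\top$ and $K$. Define $x$ and $y$ as the scalar products of $z$ with bases of $\ker\Gamma_y$ and $\ker\Gamma_x$, chosen close to the rows of $C^{1/2}$. The result is a bipartite system arbitrarily close to $(A,D)$, and it has $\lambda_*>1$ by (a). ∎

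## D. Proof of Theorem 3

Write $K=\hat D+Q$, where $\hat D=BB^\top/2$ and $Q$ is antisymmetric. Then $M=H-Q$ and $\sigma=\operatorname{tr}(Q^\top\hat D^{-1}Q)$.

**A sign criterion.** Suppose that $M$ is hyperbolic. Suppose also that, for both $M$ and $M^\top$, the form $H$ is negative definite on the stable subspace and positive definite on the unstable one. Then $\lambda_*>1$.

Indeed, the signature of $H$ forces $w=0$. Since $H$ is positive on $\mathcal X$, that space is complementary to both stable subspaces. The stable subspace of $M^\top$ is $V_+^\perp$, so (12) holds.

**The bound.** The definitions of $H$ and $\hat D$ give $H\hat D^{-1}H=\hat D$. Hence $\hat D^{-1}=H^{-1}\hat DH^{-1}\ge\delta H^{-2}$, and

$$
\sigma\ge\delta\,\|H^{-1}Q\|_{\rm HS}^2 .\tag{S8}
$$

In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$,

$$
z^\top HQz=\frac12\sum_{i,j}(h_i-h_j)z_iz_jQ_{ij},\qquad
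\|H^{-1}Q\|_{\rm HS}^2=\frac12\sum_{i,j}\frac{h_i^2+h_j^2}{h_i^2h_j^2}\,Q_{ij}^2 .
$$

Put $u_i=h_i^2z_i^2$. The Cauchy–Schwarz inequality gives

$$
(z^\top HQz)^2\le\frac12\|H^{-1}Q\|_{\rm HS}^2\sum_{i,j}\frac{(h_i-h_j)^2}{h_i^2+h_j^2}\,u_iu_j .
$$

The last sum equals

$$
\Big(\sum_iu_i\Big)^2-2\int_0^\infty\Big(\sum_iu_ih_ie^{-sh_i^2}\Big)^2ds\ \le\ |Hz|^4 .
$$

If $\sigma<2\delta$, Eq. (S8) now yields $|z^\top HQz|<|Hz|^2$ for every $z\ne0$. Thus $HM+M^\top H$ and $HM^\top+MH$ are positive definite.

We finish with the standard inertia argument [14]. If $Mv=i\omega v$ with $\omega$ real, then $v^\dagger(HM+M^\top H)v=0$, so $v=0$. Hence $M$ is hyperbolic. The form $z^\top Hz$ increases strictly along nonzero trajectories of $M$ and of $M^\top$. It is therefore negative on their stable subspaces and positive on their unstable subspaces. The sign criterion gives $\lambda_*>1$.

**Optimality.** Take $D=1$ and

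$$
A=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
$$

Then $C=1$, $\delta=1$, $\sigma=2$ and $\det M=0$, so $\lambda_*=1$. Appending uncoupled coordinates with $A=D=1$ preserves these properties. ∎

## E. Proof of Theorem 4

### 1. The threshold

The matrix $Q_0=AC-D=C^{1/2}QC^{1/2}$ is antisymmetric. In two dimensions,

$$
AD-DA^\top=AQ_0+Q_0A^\top=(\operatorname{tr}A)\,Q_0 .
$$

This determines $C^{-1}=(D+Q_0)^{-1}A$, from which the value of $d_x$ in Sec. IV D follows. It also shows that $q^2=\det Q_0/\det D=\det Q/\det\hat D$. Hence $\sigma=\det Q\,\operatorname{tr}\hat D^{-1}=q^2\operatorname{tr}A$.

Since $\det H=-\det\hat D$, we have

$$
\det A=(q^2+1)\det\hat D,\qquad\det M=(q^2-1)\det\hat D,\qquad\operatorname{tr}M=d_x-d_y .\tag{S9}
$$

If $q=1$, or if $q>1$ and $d_x=d_y$, then $M$ is not hyperbolic. If $q>1$ and $d_x\ne d_y$, both eigenvalues have real parts with the sign of $d_x-d_y$. Theorem 2 then gives the stated index and branches.

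If $q<1$, the eigenvalues are real and have opposite signs. An eigenvector $v$ of $M$ or $M^\top$ with eigenvalue $\mu$ satisfies $v^\top Hv=\mu|v|^2$, so the sign criterion applies. This proves (16).

Equations (11) and (S9) give $\mathcal T(0)$. They also give

$$
1-\lambda^2\mathcal T(\omega)=\frac{\omega^4+a_1\omega^2+a_0}{|\det(i\omega+K)|^2},
$$

where $a_1=(1-\lambda^2)\operatorname{tr}(A^2)+\lambda^2\operatorname{tr}(M^2)$ and $a_0=(\det A)^2[1-\lambda^2\mathcal T(0)]$. For $|\lambda|<\lambda_b$, the numerator equals

$$
\Big|(i\omega)^2+i\omega\sqrt{a_1+2\sqrt{a_0}}+\sqrt{a_0}\Big|^2,
$$

with positive coefficients. Equation (S7) now gives (18), and shows that $\Lambda<\operatorname{tr}A/2$.

### 2. Below the threshold

Let $q<1$ and $0<\lambda<\lambda_b$. We use the bounded real lemma [15]: if $-K$ is stable and $\lambda\sup_\omega|B_y^\top(i\omega+K)^{-1}B_x|<1$, then

$$
K^\top Y+YK=YB_xB_x^\top Y+\lambda^2B_yB_y^\top\tag{S10}
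$$

has a symmetric solution for which $B_xB_x^\top Y-K$ is stable.

Equation (S10) implies $1-\lambda^2\mathcal T=|1-B_x^\top Y(i\omega+K)^{-1}B_x|^2$. By (S7),

$$
\Lambda(\lambda)=\tfrac12B_x^\top YB_x .\tag{S11}
$$

Let $e$ be a unit vector spanning $\mathcal X$. Integrating $d(\zeta^\top Y\zeta)/ds$ over $(0,\infty)$ gives

$$
\|f\|^2-\lambda^2\|\mathsf Lf\|^2=(1-e^\top Ye)|\zeta_0|^2+\|h^x-B_x^\top Y\zeta\|^2 .
$$

By stability, the map $(\zeta_0,h^x)\mapsto(\zeta_0,h^x-B_x^\top Y\zeta)$ has a bounded inverse. Therefore $1-\lambda\|\mathsf L\|$ and $1-e^\top Ye$ have the same sign.

*Right end.* Inverting $U$ and reversing time shows that $\mathsf R^\top$ is, up to signs, the operator $\mathsf L$ for the data $(K^\top,B_y,B_x,\mathcal X^\perp)$. These data have the same $\mathcal T$, and $\mathcal X^\perp$ is spanned by $B_y$, with $|B_y|^2=2d_y$. By (S11), the analog of $e^\top Ye$ is $\Lambda(\lambda)/d_y$. Hence

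$$
\lambda\|\mathsf R\|<1\iff\Lambda(\lambda)<d_y .\tag{S12}
$$

*Left end.* We show that $\|\mathsf L\|\le\|\mathsf R\|$. This is immediate unless $\|\mathsf L\|>1/\lambda_b$. In that case take $\lambda=1/\|\mathsf L\|$, which lies in $(1,\lambda_b)$ by (16). Then $e^\top Ye=1$.

The matrix $Z=1-Y$ satisfies

$$
M^\top Z+ZM=ZB_xB_x^\top Z+(\lambda^2-1)B_yB_y^\top,
$$

and $M-B_xB_x^\top Z$ is stable. Choose an orthonormal basis beginning with $e$, so that $Z_{11}=0$, and write $B_x=(b_1,b_2)^\top$. The $11$ and $12$ entries of the equation are

$$
2Z_{12}M_{21}=b_2^2Z_{12}^2,\qquad
Z_{12}\operatorname{tr}M+Z_{22}M_{21}=b_2Z_{12}(b_1Z_{12}+b_2Z_{22}).
$$

Suppose that $Z_{12}=0$. Then either $Z=0$, which forces $\lambda=1$, or $M_{21}=0$. In the latter case $e$ is an eigenvector of $M-B_xB_x^\top Z$ with eigenvalue $e^\top He>0$. Both alternatives are excluded.

Hence $Z_{12}\ne0$, and the two equations give $\operatorname{tr}M=\frac12B_x^\top ZB_x=d_x-\Lambda(\lambda)$. By (S9), $\Lambda(\lambda)=d_y$. Equation (S12) then gives $\|\mathsf R\|\ge1/\lambda=\|\mathsf L\|$.

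Equations (S3) and (S12) now prove (17). If $d_x\le d_y$, then $\Lambda<\operatorname{tr}A/2\le d_y$ throughout its domain, so $\lambda_*=\lambda_b$. ∎
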